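# EXISTENCE OF EQUILIBRIA UNDER CLOSED LEVEL SETS: THE SHARP CONSTANT $1+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a bifunction that vanishes on the diagonal and satisfies the triangle inequality. In place of semicontinuity, assume that the sets $\{y: f(x,y)+t\,d(x,y)\le 0\}$ are closed for all $t$ in a given set $T\subseteq(0,\infty)$. On compact domains, $\inf T=0$ guarantees an equilibrium. We show that this fails for coercive problems on closed subsets of Heine–Borel spaces, and we determine exactly what replaces it. All such problems with $f(x_0,\cdot)$ bounded below for some $x_0$ are solvable if and only if the closure of $\{1/t:t\in T\}$ contains intervals $[\alpha,\beta]$ with $\beta-(1+\sqrt2)\alpha$ arbitrarily large. In particular, no sequence $t_n\to0$ suffices. We also find the exact criterion when no lower bound is assumed. The counterexamples live on the complement of an open ball in any finite dimensional normed space of dimension at least two.

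*2020 Mathematics Subject Classification:* 49J40, 49J45, 90C33.

*Key words and phrases:* Equilibrium problem, Triangle inequality, Closed level sets, Coercivity conditions, Heine–Borel property.

## 1. INTRODUCTION

Given a nonempty closed subset $D$ of a metric space $(M,d)$ and $f:D\times D\to\mathbb R$, the equilibrium problem asks for a point $\bar x\in D$ such that

$$\text{(EP)}\qquad f(\bar x,y)\ge0,\quad\forall y\in D .$$

We call $f$ *triangular* if $f(x,x)=0$ and $f(x,z)\le f(x,y)+f(y,z)$ for all $x,y,z\in D$. For such bifunctions, Blum and Oettli [4] and Oettli and Théra [10] obtained existence results without convexity. Bianchi, Kassay and Pini [3] treated compact and coercive problems under semicontinuity in each variable. Amini-Harandi, Ansari and Farajzadeh [1] replaced semicontinuity by the following conditions, which we state for arbitrary sets $T,T'\subseteq(0,\infty)$:

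- $(L_T)$ $\ \{y\in D:f(x,y)+t\,d(x,y)\le0\}$ is closed for all $x\in D$ and $t\in T$;
- $(U_{T'})$ $\ \{x\in D:f(x,y)+t\,d(x,y)\ge0\}$ is closed for all $y\in D$ and $t\in T'$.

They take $T=T'=\{t_n\}$ with $t_n\downarrow0$, and they also assume

- $(LB)$ $\ \inf_{y\in D}f(x_0,y)>-\infty$ for some $x_0\in D$.

They conclude that (EP) is solvable when $D$ is compact [1, Theorem 2.2], and when $M$ has the Heine–Borel property and $f$ satisfies the coercivity condition $(C)$ recalled in Section 3 [1, Theorem 3.1].

Other extensions use weaker notions of semicontinuity [7], or replace the triangle inequality by cyclic antimonotonicity [5] or by finite intersection and finite solvability properties [6, 8, 9]. To our knowledge, it has not been determined which sets $T$ make $(L_T)$ an adequate substitute for lower semicontinuity. There is reason to expect that a null sequence would do. If $f(x_0,\cdot)$ is lower semicontinuous, then $(C)$ alone gives a solution. Moreover, $(L_T)$ with $\inf T=0$ suffices on compact sets, and also for coercive minimization problems (Theorem 2.1 and Remark 3.1).

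For general triangular bifunctions this expectation is wrong. We find all pairs $(T,T')$ for which the two theorems of [1] hold. Let $S$ be the closure of $\{1/t:t\in T\}$ in $(0,\infty)$. Every triangular problem satisfying $(L_T)$ and $(U_{T'})$ in one of the classes below is solvable if and only if the condition on the right holds.

| Class of problems | Necessary and sufficient condition |
|---|---|
| $D$ compact | $\inf T'=0$ or $\inf T=0$ |
| $M$ Heine–Borel, $(C)$ and $(LB)$ | $\inf T'=0$, or $S$ contains intervals $[\alpha,\beta]$ with $\beta-(1+\sqrt2)\alpha$ arbitrarily large |
| $M$ Heine–Borel, $(C)$ | $\inf T'=0$, or $S$ contains intervals $[\alpha,\beta]$ with both $\alpha$ and $\beta/\alpha$ arbitrarily large |

Thus the two closedness conditions are interchangeable on compact sets, but not on noncompact ones. In [1, Theorem 3.1] the lower condition can be deleted, whereas the upper one cannot be deleted for any choice of the sequence $\{t_n\}$.

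The first row and the sufficiency of $\inf T'=0$ follow from classical arguments. The new results are the conditions on $S$ and their necessity. Section 2 deals with compact sets, Section 3 proves the existence results for noncompact sets, and Section 4 constructs the counterexamples.

## 2. EQUILIBRIA ON COMPACT SETS

Throughout the paper $\inf\emptyset=+\infty$, and $S$ is as above. It is convenient to work with $g=-f$. For triangular $f$ we have

$$g(x,z)\ge g(x,y)+g(y,z),\quad\forall x,y,z\in D.\tag{2.1}$$

Put $P(x)=\{y\in D:g(x,y)>0\}$. The relation "$y\in P(x)$" is a strict partial order, and $x$ solves (EP) exactly when $P(x)=\emptyset$.

The following lemma is the only way in which $(L_T)$ enters the existence proofs.

**Lemma 2.1.** *Assume $(L_T)$. Let $x,y,y_n\in D$ satisfy $y_n\to y\ne x$ and $\liminf_n g(x,y_n)\ge\eta>0$.*

(a) *If $\inf T=0$, then $g(x,y)>0$.*

(b) *If $[\alpha,\beta]\subseteq S$ and $\alpha\le d(x,y)/\eta<\beta$, then $g(x,y)\ge\eta$.*

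*Proof.* Let $t\in T$ satisfy $t\,d(x,y)<\eta$. Then $g(x,y_n)\ge t\,d(x,y_n)$ for large $n$, so $g(x,y)\ge t\,d(x,y)$ by $(L_T)$. In case (a) such a $t$ exists. In case (b) we may take $1/t$ larger than, and arbitrarily close to, $d(x,y)/\eta$. ∎

The next proof adapts the maximal element arguments of Wallace [12] for (a) and of Bergstrom [2] for (b). For (b), see also [8, 9].

**Theorem 2.1.** *Let $D$ be compact and $f$ triangular.*

(a) *If $(L_T)$ holds and $\inf T=0$, then for each $x\in D$ there is a solution $w$ of (EP) with $f(x,w)\le0$.*

(b) *If $(U_{T'})$ holds and $\inf T'=0$, then (EP) has a solution.*

*Proof.* (a) If $P(x)=\emptyset$, take $w=x$. Otherwise, suppose that $P(x)$ contains no solution, and let $\mathcal C$ be a maximal chain in $P(x)$. By maximality, for each $u\in\mathcal C$ there is $v\in\mathcal C\cap P(u)$. The sets $\overline{P(u)}$, $u\in\mathcal C$, are nonempty, compact and nested, so they have a common point $w$.

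For $u,v$ as above, (2.1) gives $g(u,\cdot)\ge g(u,v)>0$ on $P(v)$. Lemma 2.1(a) yields $w\in\{u\}\cup P(u)$. This holds for every element of $\mathcal C$, in particular for $v$, so $w\in\{v\}\cup P(v)\subseteq P(u)$. Thus $w\in P(u)$ for all $u\in\mathcal C$, which contradicts maximality.

(b) For a nonempty finite set $Y\subseteq D$, put

$$E(Y)=\{x\in D:f(x,y)\ge0,\ \forall y\in Y\}.\tag{2.2}$$

Since $\inf T'=0$, this is an intersection of sets appearing in $(U_{T'})$, so it is closed. It is nonempty, because some $u\in Y$ satisfies $P(u)\cap Y=\emptyset$. By compactness the sets $E(Y)$ have a common point. ∎

The condition $\inf(T\cup T')=0$ cannot be weakened.

**Example 2.1.** Let $0<\theta<\inf(T\cup T')$. Split $D=[0,1]\cup[2,3]$ into $D_1=(0,1]\cup\{2\}$ and $D_2=\{0\}\cup(2,3]$. Put $\phi(0)=\phi(2)=1$, $\phi(x)=x$ on $(0,1]$, and $\phi(x)=x-2$ on $(2,3]$. Define

$$f(x,y)=\theta\big(\phi(y)-\phi(x)+\chi(x,y)\big),$$

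where $\chi(x,y)=0$ if $x,y$ lie in the same $D_i$, and $\chi(x,y)=1$ otherwise. Then $f$ is bounded and triangular, and $f\ge-\theta d$. Hence the sets in $(L_T)$ are singletons and those in $(U_{T'})$ equal $D$. There is no solution, since $\phi$ has no minimum on either $D_i$.

## 3. EQUILIBRIA ON NONCOMPACT SETS

In this section $M$ has the Heine–Borel property, meaning that its closed bounded subsets are compact. Fix $c\in M$, and write $|x|=d(x,c)$ and $K_R=\{x\in D:|x|\le R\}$. The coercivity condition of [1] is

$$(C)\qquad\exists\,r>0\ \ \forall x\in D\setminus K_r\ \ \exists\,y\in D:\quad |y|<|x|,\ \ f(x,y)\le0 .$$

From now on $\lambda=1+\sqrt2$, so that

$$\frac{\lambda+1}{\lambda-1}=\lambda.\tag{3.1}$$

**Definition 3.1.** The set $T$ is *wide* if for every $L>0$ there is $\alpha>0$ with $[\alpha,\lambda\alpha+L]\subseteq S$. It is *thick* if for every $\Lambda>1$ there is $\alpha\ge\Lambda$ with $[\alpha,\Lambda\alpha]\subseteq S$.

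In the first definition one can also require $\alpha\ge L$: apply it with $(\lambda+1)L$ in place of $L$, and replace $\alpha$ by $\alpha+L$. Thick sets are wide, and wide sets satisfy $\inf T=0$.

**Theorem 3.1.** *Let $f$ be triangular and satisfy $(C)$. Then (EP) has a solution in each of the following cases:*

(a) *$(U_{T'})$ holds and $\inf T'=0$;*

(b) *$(L_T)$ holds and $T$ is thick;*

(c) *$(L_T)$ and $(LB)$ hold and $T$ is wide.*

We need three lemmas. In all of them $f$ is triangular and satisfies $(C)$. Call $Z\subseteq D$ *stable* if the conditions $y\in Z$, $z\in D$, $|z|<|y|$ and $g(y,z)\ge0$ imply $z\in Z$.

**Lemma 3.1.** *Every nonempty closed stable set meets $K_r$. In particular, $K_r\neq\emptyset$.*

*Proof.* Such a set has a point nearest to $c$. By $(C)$ and stability, that point lies in $K_r$. ∎

The second lemma shows that an equilibrium on a ball is global if it lies deep enough inside the ball.

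**Lemma 3.2.** *Assume $(L_T)$. Let $R\ge r$ and $w\in D$ satisfy $|w|<R$ and $f(w,\cdot)\ge0$ on $K_R$. Suppose that, for some*

$$\Lambda>\frac{R+|w|}{R-|w|},$$

*there are arbitrarily large $\alpha$ with $[\alpha,\Lambda\alpha]\subseteq S$. Then $w$ solves (EP).*

*Proof.* Suppose that $g(w,y_0)>0$, so that $|y_0|>R$. Put $\kappa=|w|/R$. Choose $\alpha$ as in the statement, so large that $\rho=(1-\kappa)/\alpha$ satisfies $g(w,y_0)\ge\rho|y_0|$. Then

$$Z=\{y\in D:|y|\ge R,\ g(w,y)\ge\rho|y|\}$$

is nonempty. For $|y|\ge R$ we have $(1-\kappa)|y|\le d(w,y)\le(1+\kappa)|y|$, and hence

$$\alpha\le\frac{d(w,y)}{\rho|y|}\le\frac{1+\kappa}{1-\kappa}\,\alpha<\Lambda\alpha .$$

Lemma 2.1(b), with $\eta=\rho|y|$, shows that $Z$ is closed.

If $y\in Z$, $|z|<|y|$ and $g(y,z)\ge0$, then $g(w,z)\ge g(w,y)>\rho|z|$. This forces $|z|>R$, so $z\in Z$. Thus $Z$ is stable, and it meets $K_r\subseteq K_R$ by Lemma 3.1. This is impossible, since $g(w,\cdot)$ is positive on $Z$ and nonpositive on $K_R$. ∎

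The third lemma uses the lower bound to produce such a point.

**Lemma 3.3.** *Assume $(L_T)$ and $(LB)$, with $T$ wide. Then there are $R\ge r$ and $w\in D$ such that $\lambda|w|<R$ and $f(w,\cdot)\ge0$ on $K_R$.*

*Proof.* If $x_0$ solves (EP), take $w=x_0$ and $R$ large. Otherwise put $m=|x_0|$ and

$$h(R)=\sup_{y\in K_R}g(x_0,y),\quad R\ge m.$$

The function $h$ is nondecreasing, and it is bounded above by some $V<\infty$. Fix $R_0\ge\max\{m,r\}$ with $h(R_0)>0$, and then $L$ with

$$L\,h(R_0)>(\lambda+1)m+R_0 .$$

Choose $\alpha\ge L$ such that $[\alpha,\beta+1]\subseteq S$, where $\beta=\lambda\alpha+L$.

The nondecreasing map $R\mapsto\beta h(R)-m$ sends $[R_0,\beta V]$ into itself, so it has a fixed point $R$ [11]. Put $\eta=h(R)$ and $R'=\alpha\eta+m$. Then

$$R'\ge r,\qquad R-\lambda R'=L\eta-(\lambda+1)m>0 .$$

Since $R'-m=\alpha\eta$ and $R+m=\beta\eta$, we also have

$$\alpha\le d(x_0,y)/\eta\le\beta\quad\text{whenever } R'\le|y|\le R.\tag{3.2}$$

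Let $E$ be the solution set of the problem restricted to $K_R$. It suffices to show that $E$ meets $K_{R'}$. Suppose that it does not, and put

$$Z=\{y\in K_R:g(x_0,y)=\eta\}.$$

By (2.1), $Z\subseteq E$ and $Z$ is stable. By Theorem 2.1(a), applied to $K_R$, and (2.1), the supremum of $g(x_0,\cdot)$ over $E$ is $\eta$.

If $y_n\in E$, $y_n\to y$ and $g(x_0,y_n)\to\eta$, then $R'\le|y|\le R$. By (3.2) and Lemma 2.1(b), $y\in Z$. This shows both that $Z$ is nonempty, since $K_R$ is compact, and that $Z$ is closed. By Lemma 3.1, $Z$ meets $K_r\subseteq K_{R'}$, a contradiction. ∎

*Proof of Theorem 3.1.* (a) The sets $E(Y)$ in (2.2) are nonempty and closed, as before. They are stable, because $f(z,y)\ge f(x,y)-f(x,z)$. By Lemma 3.1 each of them meets the compact set $K_r$, so they have a common point.

(b) Let $R=r+1$. Theorem 2.1(a) gives a solution $w$ on $K_R$. If $|w|=R$, then $(C)$ gives $w'$ with $|w'|<R$ and $f(w,w')\le0$, and $w'$ is also a solution on $K_R$. So we may assume that $|w|<R$, and Lemma 3.2 applies.

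(c) Take $R$ and $w$ from Lemma 3.3. By (3.1),

$$\frac{R+|w|}{R-|w|}<\frac{\lambda+1}{\lambda-1}=\lambda .$$

Since $T$ is wide, Lemma 3.2 applies with $\Lambda=\lambda$. ∎

**Remark 3.1.** Under $(C)$, the following two situations need no condition on intervals in $S$.

(i) Suppose that $\phi=f(x_0,\cdot)$ is lower semicontinuous for some $x_0$. Its sublevel sets are closed and stable, so $\phi$ attains its minimum over $D$ in $K_r$. Any minimizer solves (EP), since $f(x,y)\ge\phi(y)-\phi(x)$.

(ii) Suppose that $f(x,y)=\phi(y)-\phi(x)$ satisfies $(L_T)$ with $\inf T=0$. By Theorem 2.1, $\phi$ has a minimizer on $K_{r+1}$. If it is not global, some nonempty sublevel set $Z=\{\phi\le s\}$ misses $K_{r+1}$. Let $y$ be a point of $\overline Z$ nearest to $c$. By $(C)$ there is $z$ with $|z|<|y|$ and $\phi(z)\le\phi(y)$. Since $z\notin Z$, we have $g(z,\cdot)\ge\phi(z)-s>0$ on $Z$. Lemma 2.1(a) then gives $\phi(z)>\phi(y)$, a contradiction.

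**Remark 3.2.** Theorem 3.1(a) contains [1, Theorem 3.1]. The proof given in [1] takes the minimum of $|y|$ over $\{y\in D:|y|\le|x|,\ f(x,y)\le0\}$ without showing that it is attained. That proof uses the upper condition only through the compact case, where it is dispensable by Theorem 2.1(a). The next section shows that the upper condition is essential in the noncompact case. So the statement in [1] is correct, but it needs a different argument, such as the one above.

## 4. PROBLEMS WITHOUT EQUILIBRIA

Let $X$ be a finite dimensional normed space with $\dim X\ge2$. We take $c=0$, so $|\cdot|$ is the norm.

**Theorem 4.1.** *Let $T\subseteq(0,\infty)$ and $\theta>0$.*

(a) *If $T$ is not wide, there is a bounded triangular bifunction $f$ on $D=\{x\in X:|x|\ge4\}$ that satisfies $(L_T)$, $(C)$ and $f\ge-\theta d$, and for which (EP) has no solution.*

(b) *If $T$ is not thick, there are an integer $r\geq 2$ and a triangular bifunction $f$ on $D=\{x\in X:|x|\ge r\}$ that satisfies $(L_T)$, $(C)$ and $f\ge-\theta d$, and for which (EP) has no solution.*

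The idea is as follows. Along the inward moves supplied by $(C)$, the value $g(x,\cdot)$ cannot decrease. At the limit $y$ of such moves, however, $(L_T)$ allows a small drop from a value $\eta$, provided that $d(x,y)/\eta\notin S$. By placing successive limits at suitable points near a sphere, we arrange such drops for all $x$ in an annulus.

The next lemma reduces the construction to the choice of a matrix. Its entry $a(k,j)$ will be the value of $g(x,y)$ for $k-1<|x|\le k$ and $|y|=j$.

**Lemma 4.1.** *Let $r\ge2$ be an integer, and let $a(k,j)\ge0$, for integers $k,j\ge r$, satisfy the following conditions.*

(M1) *Each row $a(k,\cdot)$ is nondecreasing and not identically zero, and $a(k,j)\le\theta\max\{j-k-1,0\}$.*

(M2) *If $a(k,j)>0$ and $a(j,l)>0$, then $a(k,j)+a(j,l)\le a(k,l-1)$.*

(M3) *If $j>r$ and $a(k,j-1)<\eta\le a(k,j)$, then $\left[\frac{j-k}{\eta},\frac{j+k-2}{\eta}\right]\not\subseteq S$.*

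(M4) *There are numbers $b_k\ge0$ and $\gamma\ge0$ such that $a(k,j)\le b_j-b_k$ whenever $a(k,j)>0$, and $b_j-b_k-\gamma\le a(k,j-1)$ whenever $j>r$.*

*Then there is a triangular bifunction $f$ on $D=\{x\in X:|x|\ge r\}$ that satisfies $(L_T)$, $(C)$ and $f\ge-\theta d$, and for which (EP) has no solution. If $\{b_k\}$ is bounded, then so is $f$.*

*Proof.* Put $A_k=\{x\in D:k-1<|x|\le k\}$ for $k\ge r$. Thus $A_r$ is a sphere and the other $A_k$ are annuli. Let $O=(0,\infty)\setminus S$, which is open.

**Step 1. Rings, spokes and blocks.** For each $j>r$ we shall choose radii $j=s_0>s_1>\cdots\to j-1$ and points $q_1,q_2,\dots$ with $|q_i|=s_i$. They divide $A_j$ into the *rings*

$$N_i=\{y:s_i<|y|\le s_{i-1}\},\quad i\ge1 .$$

The *spoke* of $N_i$ is $I_i=N_i\cap\{sq_i:s>0\}$. The *blocks* are

$$B_1=I_1\cup\{y:|y|=j\},\qquad B_i=I_i\cup\{q_{i-1}\}\quad(i\ge2).$$

Then $B_i\subseteq N_i$ and $\overline{B_i}=B_i\cup\{q_i\}$, with $q_i\in B_{i+1}$. Let $\Gamma$ be the union of the blocks of all the annuli.

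Write $x\leadsto y$ if $x=y$, or if $x$ and $y$ lie in the same ring, $y$ is on its spoke, and $|y|\le|x|$. This relation is transitive. We shall use the following fact.

$(*)$ *For each $\delta>0$, the set $A_k$ has a finite ordered partition into sets of diameter at most $\delta$ such that, if $x\leadsto x'$, the part containing $x'$ comes no later than the part containing $x$.*

To see this, partition the range of $|x|$ into short intervals and the unit sphere into finitely many small sets. Split each resulting polar cell into the portion lying on spokes and the rest. List the portions on spokes first, in increasing order of their radial intervals, and then the other portions. Let $x\leadsto x'\ne x$, so that $x'$ is on a spoke. If $x$ is on no spoke, its part comes later. Otherwise $x$ and $x'$ have the same direction and $|x'|\le|x|$, so the part of $x'$ is the same or earlier.

**Step 2. Choice of the points $q_i$.** We use induction on $j$. Call $k$ *active* at $j$ if $a(k,j-1)<a(k,j)$. By (M1) this implies $k\le j-2$, so the relation $\leadsto$ is already defined on $A_k$. If no $k$ is active, choose the $s_i$ and $q_i$ arbitrarily, subject to Step 1.

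Let $k$ be active and $x\in\overline{A_k}$. On the connected sphere $|q|=j-1$, the function $q\mapsto|x-q|$ takes the values $j-1\pm|x|$. Since $|x|\ge k-1$, it takes every value in $[j-k,j+k-2]$. By (M3), for each $\eta\in(a(k,j-1),a(k,j)]$ there is therefore a point $q$ on this sphere with $|x-q|/\eta\in O$. This relation persists under small changes of $x$, $\eta$ and $q$.

Write $(a(k,j-1),a(k,j)]$ as a union of consecutive compact intervals. For each such interval $H$, apply Lebesgue's covering lemma to $\overline{A_k}\times H$, and subdivide $H$ accordingly. We obtain numbers

$$a(k,j)=\eta_{k,0}>\eta_{k,1}>\cdots\to a(k,j-1)$$

and $\delta_{k,n}>0$, $n\ge1$, with the following property. For every nonempty $Y\subseteq A_k$ of diameter at most $\delta_{k,n}$, there is $q$ with $|q|=j-1$ such that

$$\frac{|x-q'|}{\eta}\in O\quad\text{for all } x\in Y,\ \ \eta\in[\eta_{k,n},\eta_{k,n-1}],\ \ |q'-q|\le\delta_{k,n}.\tag{4.1}$$

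For each active $k$ and each $n\ge1$, fix a partition of $A_k$ as in $(*)$ with $\delta=\delta_{k,n}$. List all triples $(k,n,Y)$, where $Y$ is a part of this partition. Order them first by $n$, then by $k$, and then by the order of the partition. There are finitely many triples for each $n$, so the list is a sequence.

Choose $s_i\downarrow j-1$ so that $s_i\le j-1+\delta_{k,n}$ when the $i$-th triple is $(k,n,Y)$. Take the point $q$ given by (4.1) for this triple, and put $q_i=s_iq/(j-1)$. Then (4.1) holds with $q'=q_i$.

**Step 3. The positive part of $g$.** Let $x\in A_k$. For $y\notin\Gamma$, put $G(x,y)=0$. For $y$ in the block $B_i$ of $A_j$, put $G(x,y)=a(k,j)$ if $k$ is not active at $j$. If $k$ is active, put $G(x,y)=\eta_{k,n}$, where $n$ is the number of triples of the form $(k,\cdot,Y)$ with $x\in Y$ among the first $i-1$ triples.

Thus $G(x,\cdot)$ is constant on each block. Its value on $B_1$ is $a(k,j)$, and its value on $B_i$ is nonincreasing in $i$ with limit $a(k,j-1)$. In particular,

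$$a(k,j-1)\le G(x,y)\le a(k,j),\quad x\in A_k,\ y\in\Gamma\cap A_j.\tag{4.2}$$

If $x\leadsto x'$, then $G(x,x')=0$, because $a(k,k)=0$. Moreover, by $(*)$, for each $n$ the triple containing $x'$ comes no later than the triple containing $x$. Hence

$$x\leadsto x'\ \Longrightarrow\ G(x,\cdot)\ge G(x',\cdot).\tag{4.3}$$

Write $x\rhd y$ if $x\leadsto y$ or $G(x,y)>0$. We claim that

$$x\rhd y\rhd z\ \Longrightarrow\ x\rhd z\ \text{ and }\ G(x,z)\ge G(x,y)+G(y,z).\tag{4.4}$$

There are four cases.

- If $x\leadsto y\leadsto z$, use the transitivity of $\leadsto$.
- If $x\leadsto y$ and $G(y,z)>0$, use (4.3).
- If $G(x,y)>0$ and $y\leadsto z$, then $y$ and $z$ lie in the same block, so $G(x,z)=G(x,y)$.
- If both values are positive, let $x\in A_k$, $y\in A_j$ and $z\in A_l$. Then (4.2) and (M2) give
$$G(x,z)\ge a(k,l-1)\ge a(k,j)+a(j,l)\ge G(x,y)+G(y,z).$$

**Step 4. The bifunction.** For $x\in A_k$, put $u(x)=b_k+\gamma$. Put $v(x)=b_k$ if $x\in\Gamma\cap A_k$, and $v(x)=0$ if $x\notin\Gamma$. Then $v\le u$. By (M4) and (4.2),

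$$v(y)-u(x)\le G(x,y),\quad\forall x,y\in D,\tag{4.5}$$

$$x\rhd y\ \Longrightarrow\ G(x,y)\le u(y)-u(x)\le v(y)-v(x).\tag{4.6}$$

For the last inequality, note that $x\rhd y$ implies $y=x$ or $y\in\Gamma$. Define $f=-g$, where

$$g(x,y)=\begin{cases}G(x,y),&\text{if }x\rhd y,\\ v(y)-u(x),&\text{otherwise.}\end{cases}$$

By (4.5), we have $g(x,y)\ge v(y)-u(x)$ and $\max\{g,0\}=G$ everywhere. Also $g(x,x)=0$.

If $x\rhd y\rhd z$, then (2.1) is (4.4). If at least one of these two relations fails, then (4.6) and $v\le u$ give

$$g(x,y)+g(y,z)\le v(z)-u(x)\le g(x,z).$$

Hence $f$ is triangular. It is bounded if $\{b_k\}$ is bounded, by (4.6).

Every $x$ with $|x|>r$ lies in a ring, and the spoke of that ring contains a point $y$ with $|y|<|x|$. For this point $f(x,y)=0$, so $(C)$ holds.

If $x\in A_k$, $y\in A_j$ and $g(x,y)>0$, then (M1) gives $g(x,y)\le\theta(j-k-1)\le\theta|x-y|$. So $f\ge-\theta d$.

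No $x\in A_k$ solves (EP), because $g(x,y)=a(k,j)>0$ for $|y|=j$ and $j$ large.

**Step 5. Verification of $(L_T)$.** Fix $t\in T$ and $x\in A_k$. The level set in question is

$$F=\{x\}\cup\{y\in\Gamma:G(x,y)\ge t|x-y|\}.$$

Let $y_p\in F\setminus\{x\}$ and $y_p\to y$. Passing to a subsequence, we may assume that all $y_p$ lie in one annulus $A_j$, necessarily with $j\ge k+2$, and that one of the following cases occurs.

*Case 1.* The indices of the blocks containing $y_p$ tend to infinity. Then $|y|=j-1$ and $G(x,y_p)\to a(k,j-1)=G(x,y)$. Hence $y\in F$.

*Case 2.* All $y_p$ lie in one block $B_i$. If $G(x,y)$ equals the value of $G(x,\cdot)$ on $B_i$, then $y\in F$. Otherwise $y=q_i$, and the $i$-th triple is some $(k,n,Y)$ with $x\in Y$. In this situation

$$G(x,y_p)=\eta_{k,n-1}\ge t|x-q_i|,\qquad G(x,q_i)=\eta_{k,n}.$$

If $q_i\notin F$, then $\eta=t|x-q_i|$ belongs to $[\eta_{k,n},\eta_{k,n-1}]$. But $|x-q_i|/\eta=1/t\in S$, contrary to (4.1).

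Thus $F$ is closed. ∎

*Proof of Theorem 4.1.* (a) Choose $L>0$ such that $S$ contains no interval $[\alpha,\lambda\alpha+L]$, and put $\epsilon=\min\{\theta,1/L\}$. Then

$$0<\eta\le\epsilon,\quad p>0,\quad p'-\lambda p\ge1\ \Longrightarrow\ [p/\eta,\,p'/\eta]\not\subseteq S.\tag{4.7}$$

Let $r=4$ and $\nu(k)=\lfloor\lambda k\rfloor-3$. Note that $\nu(k)\ge k+2$ for $k\ge4$. We construct the rows by induction on $k$, in such a way that

$$a(k,\nu(j)-1)>a(k,j)\quad\text{for all } j\ge\nu(k).\tag{4.8}$$

Suppose that the earlier rows have been constructed. Let $m_k$ be the least of $\epsilon$ and the numbers

$$a(i,\nu(k)-1)-a(i,k),\qquad i\ge4,\ \ \nu(i)\le k .$$

These involve finitely many indices $i$, all less than $k$, so $m_k>0$ by (4.8). Put $a(k,j)=0$ for $j<\nu(k)$, and $a(k,\nu(k))=m_k/2$.

For $j>\nu(k)$, let $\eta=a(k,j-1)\in(0,m_k)$. If $[\frac{j-k}\eta,\frac{j+k-2}\eta]\subseteq S$, put $a(k,j)=\eta$. Otherwise there is $p\in[j-k,j+k-2]$ with $p/\eta\notin S$. Since $S$ is closed in $(0,\infty)$, we can choose $a(k,j)\in(\eta,m_k)$ so that $p/\eta'\notin S$ for all $\eta'\in[\eta,a(k,j)]$.

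Condition (M1) holds, and (M3) holds by construction when $j>\nu(k)$. For $j=\nu(k)$, (M3) follows from (4.7), because (3.1) gives

$$(j+k-2)-\lambda(j-k)=(\lambda-1)(\lambda k-j)-2\ge3\sqrt2-2>1 .$$

Suppose that (4.8) fails for some $j\geq\nu(k)$, and put $\eta=a(k,j)$. Then the row is constant on $\{j,\dots,\nu(j)-1\}$. By construction, $S$ contains the intervals $[\frac{i-k}\eta,\frac{i+k-2}\eta]$ for $j+1\le i\le\nu(j)-1$. Consecutive intervals overlap, so

$$\left[\frac{j+1-k}{\eta},\ \frac{\nu(j)+k-3}{\eta}\right]\subseteq S .$$

This contradicts (4.7), since

$$\nu(j)+k-3-\lambda(j+1-k)>(\lambda+1)k-7-\lambda\ge3\lambda-3>1 .$$

The induction is complete.

If $a(k,j)>0$ and $a(j,l)>0$, then $j\ge\nu(k)$ and $l\ge\nu(j)$. Therefore

$$a(k,l-1)\ge a(k,\nu(j)-1)\ge a(k,j)+m_j\ge a(k,j)+a(j,l),$$

which is (M2).

Finally, put $V_k=\sup_ja(k,j)\le\epsilon$. Letting $l\to\infty$ in (M2), we get $a(k,j)\le V_k-V_j$ whenever $a(k,j)>0$. So (M4) holds with $b_k=\epsilon-V_k$ and $\gamma=\epsilon$. Lemma 4.1 gives the required bounded bifunction.

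(b) Choose $\Lambda>1$ such that $S$ contains no interval $[\alpha,\Lambda\alpha]$ with $\alpha\ge\Lambda$. Then the complement of $S$ in $(0,\infty)$ is open and unbounded. Hence there are $\sigma\ge\max\{\Lambda,1/\theta\}$ and an integer $n_0\ge2$ such that

$$\left[\sigma,\ \sigma\,\frac{n_0+1}{n_0-1}\right]\cap S=\emptyset .$$

Take an integer $r\ge2$ with $2r\ge\Lambda n_0$, and put

$$a(k,j)=\frac{\max\{j-k-1,0\}}{\sigma},\qquad b_k=\frac k\sigma,\qquad\gamma=\frac2\sigma .$$

Conditions (M1), (M2) and (M4) are immediate.

To check (M3), let $n=j-k-1\ge1$ and $(n-1)/\sigma<\eta\le n/\sigma$. The interval in (M3) has left endpoint $\alpha=(n+1)/\eta>\sigma\ge\Lambda$. If $n\ge n_0$, then $\alpha<\sigma\frac{n+1}{n-1}\le\sigma\frac{n_0+1}{n_0-1}$, so $\alpha\notin S$. If $n<n_0$, the ratio of the endpoints is

$$\frac{n+2k-1}{n+1}\ge\frac{2r}{n_0}\ge\Lambda,$$

so again the interval is not contained in $S$. Lemma 4.1 applies. ∎

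We can now complete the classification stated in the introduction.

**Corollary 4.1.** *Let $T,T'\subseteq(0,\infty)$. Consider all triangular bifunctions on nonempty closed subsets of Heine–Borel spaces that satisfy $(L_T)$, $(U_{T'})$ and $(C)$.*

(a) *All those satisfying $(LB)$ have an equilibrium if and only if $\inf T'=0$ or $T$ is wide.*

(b) *All of them have an equilibrium if and only if $\inf T'=0$ or $T$ is thick.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, apply Theorem 4.1 with $0<\theta<\inf T'$. Since $f\ge-\theta d$, all the sets in $(U_{T'})$ equal $D$. ∎

**Corollary 4.2.** *For every sequence $t_n\downarrow0$, Theorem 3.1 of [1] becomes false when its hypothesis (iv), that is, $(U_{\{t_n\}})$, is omitted. This happens already for a bounded bifunction on a closed subset of the Euclidean plane.*

*Proof.* For $T=\{t_n\}$, the set $S$ contains no nondegenerate interval, so $T$ is not wide. Apply Theorem 4.1(a). ∎

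**Example 4.1.** For $1\le\mu<10$, let

$$T_\mu=\bigcup_{n\ge1}[10^{-n},\ \mu10^{-n}].$$

Then $S=\bigcup_{n\ge1}[10^n/\mu,\,10^n]$. So $(L_{T_\mu})$, $(LB)$ and $(C)$ guarantee an equilibrium for all triangular bifunctions on closed subsets of Heine–Borel spaces if and only if $\mu>1+\sqrt2$.

No $T_\mu$ is thick, so $(LB)$ cannot be omitted from Theorem 3.1(c). In contrast, it is superfluous under lower semicontinuity, by Remark 3.1(i).

**Remark 4.1.** The criteria of Corollary 4.1 concern the whole class of closed subsets of Heine–Borel spaces. By Theorem 4.1, they do not change if $M$ is any one fixed normed space of finite dimension at least two. We have not determined the criteria when $D$ is required to be convex or when $M=\mathbb R$.
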